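# A Dimension-Free Coupling of the Bouncy Particle Sampler and Randomized Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deligiannidis, Paulin, Bouchard-Côté and Doucet identified Randomized Hamiltonian Monte Carlo (RHMC) as the weak limit of one coordinate of the Bouncy Particle Sampler (BPS) as the dimension $d$ grows. We show that the two processes are close in all their coordinates at once. For every log-concave target with bounded Hessian, BPS and RHMC with a common stationary start and common refreshments remain, over bounded times, at a mean square Euclidean distance in $\mathbb R^{2d}$ that is bounded independently of $d$. Log-concavity can be replaced by a Poincaré inequality. For strongly log-concave targets the bound holds uniformly in time and in all sufficiently large refreshment rates. For a single coordinate we obtain the sharp rate of convergence, $\sqrt{\log d/d}$ in the uniform norm, and a necessary and sufficient condition for the limit to be RHMC for the marginal target. This condition is missing from the original theorem and can fail for correlated Gaussians. As an application, BPS estimates the mean of a well-conditioned target with $O(\sqrt d)$ events per effective sample.

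**Keywords:** Bouncy particle sampler; Randomized Hamiltonian Monte Carlo; Scaling limit; Coupling; Strong approximation.

## 1 Introduction

Suppose that expectations are required under a density proportional to $e^{-U}$ on $\mathbb R^d$, with $d$ large. Piecewise deterministic Markov processes provide non-reversible samplers for this task. The Bouncy Particle Sampler (BPS) [15, 8] travels along straight lines and feels the target only through random reflections of its velocity, so it can often be simulated exactly. Randomized Hamiltonian Monte Carlo (RHMC) [7] follows the Hamiltonian flow, which usually has to be discretised.

The worst-case convergence rates of the two processes differ. For well-conditioned log-concave targets RHMC relaxes in time $O(1)$ [10, 2, 13]. The corresponding bound for BPS is $O(\sqrt d)$ units of time, or $O(d)$ events. This is known in $L^2$ [2, 13] and, up to logarithms, in relative entropy [12].

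Scaling limits describe individual observables more precisely. Bierkens, Kamatani and Roberts [5] obtained diffusion limits for standard Gaussian targets when refreshments are about as frequent as bounces; see also [16] and the survey [4]. Deligiannidis, Paulin, Bouchard-Côté and Doucet [10] kept the refreshment rate fixed. Their Theorem 1 states that the first position and velocity of stationary BPS converge weakly to one-dimensional RHMC for the marginal target. It assumes strong convexity, a bounded Hessian, a smooth marginal and strictly partial refreshment, and it gives no rate. They inferred heuristically that low-dimensional observables cost $O(\sqrt d)$ events per effective sample. To our knowledge this is still the strongest published statement of the Hamiltonian limit.

We strengthen it in three ways.

(a) We compare the *whole* BPS process with $d$-dimensional RHMC. The states have norm of order $\sqrt d$, but their distance is $O(1)$, and no coupling improves this order. Strong convexity is not needed, and full refreshment is allowed.

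(b) For finitely many coordinates we give the sharp rate, and we determine exactly when the limit is RHMC for the marginal target: the force on these coordinates must be asymptotically a function of these coordinates alone. It follows that Theorem 1 of [10] needs an additional hypothesis for dependent targets (Remark 3).

(c) Under strong convexity the comparison holds uniformly in time. This proves the $O(\sqrt d)$ cost predicted in [10] for estimating the mean vector.

Our proof works with the component of the velocity tangent to the level sets of $U$, which bounces do not change. This component was used by Agrawal, Bierkens, Kamatani and Roberts [1] to obtain fluid limits in fixed dimension; see also [6]. Hamiltonian limits of other velocity jump processes, again in fixed dimension, appear in [14]. The new point here is that in equilibrium a regularised tangential velocity satisfies Newton's equation for $U$ with a dimension-free error, by Bochner's identity. The long-time argument also uses a weighted quadratic distance, as in [9, 10], and a standard $H_{-1}$ estimate [11].

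Section 2 states the results, Sections 3 to 5 prove them, and Appendix A collects the integration by parts estimates.

## 2 Main results

### 2.1 Notation

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $|\cdot|_F$ for the Frobenius norm, and $a_\pm=\max\{\pm a,0\}$. Superscripts $(i)$ and $1{:}k$ select coordinates of a process. The letters $C,c$ denote positive universal constants that may change from line to line. The following is assumed throughout.

**Assumption 1.** The potential $U\in C^2(\mathbb R^d)$ satisfies $\int e^{-U}<\infty$ and $-MI\preceq\nabla^2U\preceq MI$.

Let $\bar\pi\propto e^{-U}$ and $\pi=\bar\pi\otimes N(0,I_d)$. Expectations of functions of $(x,v)$ are taken under $\pi$. We use $\|\cdot\|$ for the $L^2$ norm of such a function or of a random vector, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$.

### 2.2 The Bouncy Particle Sampler

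Fix $\lambda\ge0$ and $\alpha\in[0,1)$. Let $(\tau_j)$ be the points of a Poisson process of rate $\lambda$, and let $(\xi_j)$ be independent $N(0,I_d)$ vectors. The *refreshment* at time $\tau_j$ replaces the velocity $v$ by $\alpha v+\sqrt{1-\alpha^2}\,\xi_j$. Its Markov operator $Q_\alpha$ is a self-adjoint contraction of $L^2(\pi)$.

Between refreshments, BPS $Z_t=(X_t,V_t)$ follows $\dot X=V$, $\dot V=0$. At rate $r_+$, where $r(x,v)=(\nabla U(x),v)$, it *bounces*:
$$v\longmapsto v-2\,\frac{(\nabla U(x),v)}{|\nabla U(x)|^2}\,\nabla U(x).$$
The speed changes only at refreshments, so there is no explosion. We write $P^t$ for the semigroup.

The measure $\pi$ is invariant, and the stationary process keeps its law when time is reversed and the velocity is negated; see [8, 3]. Indeed, without refreshment a path with bounce times $t_j$ has weight $\pi(Z_0)e^{-\int r_+}\prod_j r_+(Z_{t_j-})$. The reversed path has the same weight, because $U(X_T)-U(X_0)=\int r_+-\int r_-$. Flights and reflections preserve Lebesgue measure, and $Q_\alpha$ is reversible and commutes with $v\mapsto -v$.

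### 2.3 Randomized Hamiltonian Monte Carlo

RHMC $\tilde Z_t=(\tilde X_t,\tilde V_t)$ with potential $U$ solves $\dot{\tilde X}=\tilde V$, $\dot{\tilde V}=-\nabla U(\tilde X)$ between refreshments. It also preserves $\pi$, and we write $\tilde P^t$ for its semigroup. Unless stated otherwise we use the *synchronous coupling*: $\tilde Z_0=Z_0\sim\pi$, and both processes use the same $(\tau_j,\xi_j)$.

For two processes $Z=(X,V)$ and $Z'=(X',V')$ of equal dimension, set
$$\mathcal D_T(Z,Z')=M\,\mathbb E\sup_{t\le T}|X_t-X'_t|^2+\sup_{t\le T}\mathbb E|V_t-V'_t|^2,\qquad 
\mathcal D^*_T(Z,Z')=\mathbb E\sup_{t\le T}|V_t-V'_t|^2 .$$

### 2.4 Statement of the results

#### 2.4.1 RHMC as a strong approximation of BPS

Put $q=1+|\nabla U|^2/M$ and $\Gamma_T=(1+\lambda T)e^{5\sqrt M\,T}$. Apart from $M$, the target enters our bounds through two numbers:
$$K=\mathbb E\frac{|\nabla^2U|_F^2}{M^2q},\qquad 
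\eta^2=\begin{cases}\mathbb E\,q^{-1}&\text{if $U$ is convex,}\\ \mathbb E\,[q^{-1}+d\,q^{-2}]&\text{otherwise.}\end{cases}$$
We also write $\ell=\log(2+1/\eta)$. Lemma A.1 gives $\eta^{-2}\le\mathbb Eq\le1+d$, so $\ell\le C\log(2d)$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\lambda\geq0$, $\alpha\in[0,1)$ and $T>0$.*

*(i) The full processes satisfy*
$$\mathcal D_T(Z,\tilde Z)\le C(1+K)\,\Gamma_T,\qquad \mathcal D_T^*(Z,\tilde Z)\le C\big(K+\log(2d)\big)\,\Gamma_T .$$

*(ii) If in addition $\sum_j\sup_x|\partial_i\partial_jU(x)|\le M$ for every $i$, then for every $i$*
$$\mathcal D_T(Z^{(i)},\tilde Z^{(i)})\le C\eta^2\,\Gamma_T,\qquad \mathcal D^*_T(Z^{(i)},\tilde Z^{(i)})\le C\eta^2\ell\;\Gamma_T .$$

The next result, proved in Appendix A, shows that $K=O(1)$ and $\eta^2=O(1/d)$ in the usual settings.

**Proposition 2.** *Suppose Assumption 1 holds.*

*(i) If $U$ is convex, then $K\le3/2$. If $\nabla^2U\succeq mI$ with $m>0$, then also $\eta^2\le 3M/(2md)$.*

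*(ii) If $\bar\pi$ satisfies the Poincaré inequality $\operatorname{Var}\varphi\le C_P\,\mathbb E|\nabla\varphi|^2$, then $K\le C(MC_P)^2$ and $\eta^2\le C(MC_P)^4/d$.*

*(iii) If $U(x)=\sum_iu(x_i)$ for a fixed $u$, then $K$ and $d\eta^2$ are bounded uniformly in $d$.*

For log-concave targets we therefore have $\mathcal D_T(Z,\tilde Z)\le C\Gamma_T$, with no dependence on the dimension or the condition number.

**Remark 1.** Part (i) of Theorem 1 bounds the trace of the second moment matrix of $Z_t-\tilde Z_t$. When $K=O(1)$, all one-dimensional projections orthogonal to some subspace of dimension $O(\varepsilon^{-2})$ thus have $L^2$ error at most $\varepsilon$ at time $t$. Part (ii) covers, for example, lattice models with finite-range interactions. If $Z_0$ has a density bounded by $b_0$ with respect to $\pi$, all our mean square upper bounds hold with an extra factor $b_0$.

We now turn to the setting of [10]. Let $W\in C^2(\mathbb R^k)$ satisfy $-MI\preceq\nabla^2W\preceq MI$. Let $Z^W=(X^W,V^W)$ be $k$-dimensional RHMC with potential $W$, started at $Z_0^{1:k}$ and refreshed using $(\tau_j,\xi_j^{1:k})$. Define
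$$h(x)=\nabla_{1:k}U(x)-\nabla W(x_{1:k}),\qquad\delta^2=\mathbb E|h|^2/M .$$

**Theorem 3.** *(i) Under Assumption 1, for all $\lambda\ge0$, $\alpha\in[0,1)$ and $T>0$,*
$$\mathcal D_T(Z^{1:k},Z^W)\le C(\delta^2+k\eta^2)\,\Gamma_T,\qquad\mathcal D^*_T(Z^{1:k},Z^W)\le C(\delta^2+k\eta^2\ell)\,\Gamma_T .$$

*(ii) Fix $k,W,M,\lambda,\alpha$. Let $(U_d)$ be potentials satisfying Assumption 1 with $\eta_d\to0$, such that under each $\bar\pi_d$ the first $k$ coordinates have density proportional to $e^{-W}$. Then $Z_d^{1:k}$ converges weakly in the Skorokhod topology to stationary RHMC with potential $W$ if and only if $\delta_d\to0$.*

**Remark 2.** For convex potentials, $\eta_d\to0$ just means that $|\nabla U_d|\to\infty$ in probability. In part (ii), $M\delta_d^2$ is the expected conditional variance of the force $\nabla_{1:k}U_d$ given $x_{1:k}$. It vanishes when the first $k$ coordinates are independent of the others. In that case, in all the settings of Proposition 2 where $\eta^2=O(1/d)$, the uniform errors are $O(d^{-1/2})$ for the position and $O(\sqrt{\log d/d})$ for the velocity. It is remarked in [10] that, for i.i.d. targets, weak convergence persists under weaker growth conditions. We keep the Hessian bound throughout.

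**Remark 3.** The assumptions of [10, Theorem 1] imply those of Theorem 3(ii). Indeed $\eta_d\to0$ by Proposition 2, $W$ is convex by Prékopa's theorem, and $Mx^2/2-W$ is convex by Hölder's inequality. They do not imply $\delta_d\to0$. For
$$U_d(x)=\tfrac12x_1^2+\tfrac12(x_2-x_1)^2+\tfrac12\sum_{i\ge3}x_i^2$$
we have $W(x)=x^2/2$ up to a constant, and $h(x)=x_1-x_2$ has variance one for every $d$. The conclusion of that theorem, as stated in the arXiv version, therefore fails for this target. By Theorem 3 with $k=2$, the actual limit is the first coordinate of a two-dimensional RHMC.

The gap is in Section 3.2.2 of [10]. There, stationarity is used to replace conditioning on the history of the first coordinate up to time $t$ by conditioning at time $0$. For dependent coordinates the history carries additional information about the force.

The dependence on $d$ in Theorems 1 and 3 is optimal, including the logarithm.

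**Proposition 4.** *Let $U(x)=|x|^2/2$, and fix $\lambda,\alpha$ and $T>0$. There is $c_0>0$ such that, for all large $d$ and every coupling of stationary BPS with stationary RHMC,*
$$\mathbb E\sup_{t\le T}|X_t-\tilde X_t|^2\ge c_0,\qquad\mathcal D_T^*(Z,\tilde Z)\ge c_0\log d,\qquad\mathcal D_T^*(Z^{(1)},\tilde Z^{(1)})\ge c_0\frac{\log d}d .$$
*For the synchronous coupling, also $\mathcal D_T(Z^{(1)},\tilde Z^{(1)})\ge c_0/d$.*

**Sketch of proof of Theorem 1.** The full proof is in Section 3. The normal component of the velocity has size $O(1)$, so we may discard it. The tangential component does not jump at bounces. Up to $O(1)$, its derivative is the centripetal acceleration
$$-\frac{(v,\nabla^2U\,v)}{|\nabla U|^2}\,\nabla U .$$
In equilibrium the numerator is $\Delta U+O(\sqrt d)$ because $v$ is Gaussian. The denominator is $\Delta U+O(\sqrt d)$ by Bochner's identity. When $|\nabla U|$ is of order $\sqrt d$, the acceleration is therefore $-\nabla U+O(1)$.

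#### 2.4.2 Dimension-free bounds uniformly in time

**Assumption 2.** For some $m>0$ we have $mI\preceq\nabla^2U\preceq MI$. We write $\kappa=M/m$.

**Theorem 5.** *Suppose Assumption 2 holds and $\lambda(1-\alpha^2)>2\sqrt M$. Let $\omega=1-\dfrac{2\sqrt M}{\lambda(1-\alpha^2)}$. Then*
$$\sup_{t\ge0}\,\mathbb E\Big[M|X_t-\tilde X_t|^2+|V_t-\tilde V_t|^2\Big]\le C\,\frac{\kappa^2}{\omega^2}.$$

The refreshment rate recommended in [10] satisfies this condition. The bound does not deteriorate as $\lambda$ increases, so $\lambda$ may grow arbitrarily with $d$.

**Corollary 6.** *Suppose Assumption 2 holds, $\alpha=0$ and $\lambda\ge3\sqrt M$. For every $p$, every $1$-Lipschitz map $f:\mathbb R^d\to\mathbb R^p$ and every $T>0$, stationary BPS satisfies*
$$\mathbb E\Big|\frac1T\int_0^Tf(X_t)\,dt-\bar\pi(f)\Big|^2\le C\,\frac{\lambda(d+\kappa)}{m^2T}.$$

**Remark 4.** Take $f(x)=x$, $\lambda=3\sqrt M$ and $\kappa\le d$. The expected number of events per unit time is $\lambda+\mathbb Er_+\le C\sqrt{Md}$. The mean square error $\varepsilon^2d/m$, which is the guarantee for $\varepsilon^{-2}$ independent samples, is thus reached after $O(\kappa\sqrt d/\varepsilon^2)$ events on average. The $L^2$ rate of [13] alone, at its best refreshment rate, gives $O(\sqrt\kappa\,d/\varepsilon^2)$.

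## 3 Proofs of the approximation results: Theorems 1 and 3

The change of variables $x\to\sqrt Mx$, $t\to\sqrt Mt$, $\lambda\to\lambda/\sqrt M$ reduces all our statements to the case $M=1$. We assume $M=1$ from now on.

### 3.1 The corrected velocity

Write $g=\nabla U$ and $H=\nabla^2U$, so that $q=1+|g|^2$. Let $n=g/|g|$, with $n=0$ where $g=0$, and define
$$\nu=(n,v),\qquad b=g/\sqrt q,\qquad\sigma=(b,v),\qquad w(x,v)=\sigma\, b .$$
Given $x$ with $g(x)\neq0$, the variable $\nu$ is standard normal. We have $|b|\le1$, $|\sigma|\le|\nu|$ and $\nabla b=q^{-1/2}(I-bb^{\mathsf T})H$. Hence
$$|\nabla b_i|^2\le q^{-1},\qquad|\nabla b|_F^2\le|H|_F^2\,q^{-1}.\tag{3.1}$$
For a function $\psi(x,v)$, let $\dot\psi=(v,\nabla_x)\psi$ denote its derivative along free flight.

The *corrected velocity* is $\hat V_t=V_t-w(Z_t)$. A bounce changes $v$ by $-2\nu n$ and changes $w$ by $-2\nu n|g|^2/q$. It therefore changes $\hat V$ by
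$$J=-2\nu n/q,\qquad\text{where}\quad r_+J=-2\nu_+^2\,g/q,\qquad r_+|J|^2\le4\nu_+^3/q .\tag{3.2}$$
Define the residual force and the compensated sum of these jumps by
$$\rho=g-\dot w+r_+J,\qquad N^b_t=\sum_{\text{bounces }s\le t}J(Z_{s-})-\int_0^t(r_+J)(Z_s)\,ds .$$
Between refreshments we then have the exact equation
$$d\hat V_t=-g(X_t)\,dt+\rho(Z_t)\,dt+dN_t^b .\tag{3.3}$$

Now set
$$D_t=X_t-\tilde X_t,\qquad G_t=\hat V_t-\tilde V_t,\qquad\Phi_t=g(X_t)-g(\tilde X_t).$$
Since $w$ is linear in $v$, the refreshment at $\tau_j$ replaces $G$ by $\alpha G-\sqrt{1-\alpha^2}\,w(X_{\tau_j},\xi_j)$. Consequently
$$D_t=\int_0^t\big(G_s+w(Z_s)\big)ds,\qquad G_t=S_t-\int_0^t\Phi_s\,ds-(1-\alpha)\sum_{\tau_j\le t}G_{\tau_j-},\tag{3.4}$$
where
$$S_t=-w(Z_0)+\int_0^t\rho(Z_s)\,ds+N^b_t-N^r_t,\qquad N_t^r=\sqrt{1-\alpha^2}\sum_{\tau_j\le t}w(X_{\tau_j},\xi_j).$$
The process $S$ involves only stationary BPS.

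### 3.2 The error terms

Put $\Lambda_T=(1+T)^2(1+\lambda T)$, so that $\Lambda_Te^{4T}\le C\Gamma_T$.

**Lemma 1.** *For every $i$,*
$$\mathbb E\big[w_i^2+\rho_i^2+r_+|J|^2\big]\le C\eta^2,\qquad\mathbb E\big[|w|^2+|\rho|^2+r_+|J|^2\big]\le C(1+K),\qquad\|\dot w_i\|\le C(1+\eta).$$
*Moreover $\mathbb E\sup_{t\le T}|S^{(i)}_t|^2\le C\eta^2\Lambda_T$ and $\mathbb E\sup_{t\le T}|S_t|^2\le C(1+K)\Lambda_T$.*

*Proof.* Let $\epsilon_i^2=\mathbb E\big[b_i^2+|\nabla b_i|^2+b_i^2|\nabla b|_F^2\big]$. By (3.1) and Lemma A.1(ii),
$$\epsilon_i^2\le C\eta^2,\qquad\sum_i\epsilon_i^2\le1+2\,\mathbb E|\nabla b|_F^2\le1+2K .\tag{3.5}$$
The vector field $F=b_ib$ is $C^1$ and bounded, with bounded derivative. It satisfies $w_i=(F,v)$ and $(g,F)=g_i-g_i/q$. By (3.2),
$$\rho_i=\big[(g,F)-(v,\nabla F\,v)\big]+(1-2\nu_+^2)\,g_i/q .$$
We have $|F|\le|b_i|$ and $|\nabla F|_F\le|\nabla b_i|+|b_i||\nabla b|_F$. By Lemma A.2, the bracket has $L^2$ norm at most $C\epsilon_i$. The last term has norm at most $C\|b_i\|$. Hence $\|\rho_i\|\le C\epsilon_i$.

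Since $\dot w_i=(v,\nabla Fv)$, the same estimate gives $\|\dot w_i\|\le\|g_i\|+C\epsilon_i$, and $\|g_i\|\le1$ by Lemma A.1(i). Also $\|w_i\|\le\|b_i\|\le\epsilon_i$, and $\mathbb E\,r_+|J|^2\le C\,\mathbb Eq^{-1}$ by (3.2). Together with (3.5), this proves the first three bounds.

The processes $N^b$ and $N^r$ are square integrable martingales. By stationarity,
$$\mathbb E|N_T^b|^2=T\,\mathbb E\,r_+|J|^2,\qquad\mathbb E|N_T^{r,(i)}|^2\le\lambda T\|w_i\|^2 .$$
The bounds on $S$ follow from Doob's inequality for these two terms and Minkowski's inequality for the integral of $\rho$. ∎

### 3.3 The maximum of the correction

**Lemma 2.** *We have $\mathbb E\sup_{t\le T}w_i(Z_t)^2\le C\eta^2\ell\,\Lambda_T$ and $\mathbb E\sup_{t\le T}|w(Z_t)|^2\le C\log(2d)\Lambda_T$.*

*Proof.* For $L>0$ let $\psi_i=(w_i^2-Lb_i^2)_+=b_i^2(\sigma^2-L)_+$. A bounce only changes the sign of $\sigma$, so it does not change $\psi_i$. Along flights $\psi_i$ is absolutely continuous, and almost everywhere
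$$|\dot\psi_i|\le2(1+\sigma^2)\mathbf 1\{\sigma^2\ge L\}\big(|\dot w_i|+|\dot b_i|\big).$$
Since $|\sigma|\le|\nu|$, we have $\|(1+\sigma^2)\mathbf 1\{\sigma^2\ge L\}\|\le Ce^{-L/8}$. Also $\|\dot b_i\|\le1$ by (3.1). Pathwise,
$$\sup_{t\le T}\psi_i(Z_t)\le\psi_i(Z_0)+\sum_{\tau_j\le T}\psi_i(Z_{\tau_j})+\int_0^T|\dot\psi_i(Z_t)|\,dt .$$
The sum has expectation $\lambda T\,\mathbb E\psi_i$, because $Q_\alpha$ preserves $\pi$. Stationarity, Cauchy–Schwarz and Lemma 1 now give
$$\mathbb E\sup_{t\le T}\psi_i(Z_t)\le C\Lambda_T(1+\eta)e^{-L/8}.\tag{3.6}$$

For the first claim, use $w_i^2\le Lb_i^2+\psi_i$ and
$$\mathbb E\sup_{t\le T}b_i(X_t)^2\le2\|b_i\|^2+2T^2\|\nabla b_i\|^2\le C\eta^2\Lambda_T .$$
Take $L=16\ell$, for which $(1+\eta)e^{-L/8}\le\eta^2$.

For the second claim, use $|w|^2\le L+\sum_i\psi_i$ with $L=16\log(2d)$. Then apply (3.6) and $\eta^2\le1+d$. ∎

### 3.4 Proof of Theorem 1

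For a path $y$ write $y^*_t=\sup_{s\le t}|y_s|$. Suppose that two càdlàg paths satisfy
$$z_t=y_t-(1-\alpha)\sum_{\tau_j\le t}z_{\tau_j-}.$$
Then $a=y-z$ starts at $0$, is constant between refreshments, and satisfies $a_{\tau_j}=\alpha a_{\tau_j-}+(1-\alpha)y_{\tau_j-}$. This is a convex combination, so $a^*_t\le y_t^*$ and $z_t^*\le2y_t^*$. Applying this to (3.4) gives
$$D_t^*\le\int_0^t\big(G^*_s+|w(Z_s)|\big)ds,\qquad G_t^*\le2S_t^*+2\int_0^t|\Phi_s|\,ds .\tag{3.7}$$
The same inequalities hold for any subset of the coordinates.

**Part (i).** Since $|\Phi_s|\le|D_s|$, Grönwall's lemma yields
$$D_T^*+G_T^*\le e^{2T}\Big(2S_T^*+\int_0^T|w(Z_s)|\,ds\Big).$$
By Lemma 1, the second moment of the right side is at most $C(1+K)\Gamma_T$. Finally $V_t-\tilde V_t=G_t+w(Z_t)$. Lemma 1 controls the last term at a fixed time, and Lemma 2 controls its supremum.

**Part (ii).** Let
$$u(t)=\max_i\|(D^{(i)})_t^*\|+\max_i\|(G^{(i)})^*_t\|,$$
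which is finite by part (i). The hypothesis gives $\|\Phi_s^{(i)}\|\le\max_j\|D_s^{(j)}\|$. Taking $L^2$ norms in the one-coordinate version of (3.7) and using Lemma 1, we get
$$u(t)\le C\eta\Lambda_T^{1/2}+2\int_0^tu(s)\,ds,\qquad t\le T .$$
Hence $u(T)^2\le C\eta^2\Gamma_T$. We conclude as before, using the one-coordinate bounds on $w$ in Lemmas 1 and 2. ∎

### 3.5 Proof of Theorem 3

**Part (i).** Equations (3.4) and (3.7) remain valid with $S^{1:k}$ and $w_{1:k}$ in place of $S$ and $w$, and with
$$D=X^{1:k}-X^W,\qquad G=\hat V^{1:k}-V^W,\qquad\Phi=\nabla_{1:k}U(X)-\nabla W(X^W).$$
Now $|\Phi_s|\le|h(X_s)|+|D_s|$, so
$$D_T^*+G_T^*\le e^{2T}\Big(2(S^{1:k})_T^*+\int_0^T\big(|w_{1:k}(Z_s)|+2|h(X_s)|\big)ds\Big).$$
By stationarity $\|h(X_s)\|=\delta$. Lemmas 1 and 2 complete the proof as in Section 3.4.

**Part (ii), sufficiency.** Here $Z^W$ is stationary and its law does not depend on $d$. If $\delta_d\to0$, both bounds in part (i) tend to zero for every $T$, since $\eta^2\log(2+1/\eta)\to0$ as $\eta\to0$. This implies weak convergence.

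**Part (ii), necessity.** Assume weak convergence, and fix $t\in(0,1]$ and $\varepsilon>0$. If there is no refreshment in $[0,t]$, then (3.3) gives
$$V_t-V_0+t\,g(X_0)=w(Z_t)-w(Z_0)+\int_0^t\rho(Z_s)\,ds+N^b_t-\int_0^t\big(g(X_s)-g(X_0)\big)ds .$$
We have $\|\dot g_i\|=\|(Hv)_i\|\le1$, so $\|g_i(X_s)-g_i(X_0)\|\le s$. By Lemma 1, each coordinate of the right side has $L^2$ norm at most $C\eta_d+t^2$. Define
$$A_{d,t}=t^{-1}\big(V_t^{1:k}-V_0^{1:k}\big)+\nabla W(X_0^{1:k}).$$
Then
$$\mathbb P\big(|A_{d,t}+h_d(X_0)|>\varepsilon\big)\le\lambda t+k\,\varepsilon^{-2}(C\eta_d/t+t)^2 .$$
RHMC has no fixed times of discontinuity. So $A_{d,t}$ converges in law to the same functional $A_t$ of the limit process, and
$$\limsup_{d\to\infty}\mathbb P\big(|h_d(X_0)|>2\varepsilon\big)\le\mathbb P(|A_t|\ge\varepsilon)+\lambda t+k\,t^2/\varepsilon^2 .$$
By Hamilton's equations, $A_t\to0$ almost surely as $t\downarrow0$. Therefore $h_d(X_0)\to0$ in probability. Lemma A.1(i), applied to $U_d$ and to $W$, bounds $\mathbb E|h_d|^4$ uniformly in $d$. Hence $\delta_d\to0$. ∎

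## 4 Proofs of the uniform in time results

### 4.1 Proof of Theorem 5

Put $\gamma=\lambda(1-\alpha)$, $\theta=\lambda(1-\alpha^2)$ and $\beta=4\gamma/\theta\in(2,4]$. The hypothesis reads $\theta>2$, and it implies $\gamma>1$. Proposition 2(i) gives $K\le3/2$, so the full-vector bounds of Lemma 1 are universal constants.

**A weighted distance.** For $y,z\in\mathbb R^d$ let
$$\Psi(y,z)=\gamma^2|y|^2+2\gamma(y,z)+\beta|z|^2,\qquad\mathcal E(y,z)=|y|^2/\kappa+|z|^2 .$$
Since $\Psi=|\gamma y+z|^2+(\beta-1)|z|^2$, we have
$$\tfrac12\gamma^2|y|^2\le\Psi\le2\gamma^2|y|^2+5|z|^2\le5\gamma^2\kappa\,\mathcal E .\tag{4.1}$$
Let $\mathcal H$ be symmetric with $\kappa^{-1}I\preceq\mathcal H\preceq I$. Consider the dynamics $\dot y=z$, $\dot z=-\mathcal Hy$, with jumps $z\mapsto\alpha z$ at rate $\lambda$. Using $\beta\theta=4\gamma$, the drift of $\Psi$ is
$$-2\gamma\big(|z|^2+(y,\mathcal Hy)\big)-2\beta(z,\mathcal Hy)\le-(2\gamma-\beta)\big(|z|^2+(y,\mathcal Hy)\big)\le-2\gamma\omega\,\mathcal E .\tag{4.2}$$

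**Averaging the correction.** A direct bound on the term $w$ in $\dot D=G+w$ would not be uniform in $\lambda$, so we first average it in time. Extend $Z$ to a stationary process indexed by $\mathbb R$ and set
$$R_t=\int_{-\infty}^te^{-(t-s)/\gamma}\,w(Z_s)\,ds .$$

**Lemma 3.** *We have $\mathbb E|R_t|^2\le\mathbb E|w|^2\le1$.*

*Proof.* The $L^2(\pi)$ generator of BPS is $\mathcal A=\mathcal A_0-\lambda(I-Q_\alpha)$. Here $\mathcal A_0$ generates the contraction semigroup of the process without refreshment, so it is dissipative. Fix $i$ and let $u=(\gamma^{-1}-\mathcal A)^{-1}w_i$. By stationarity,
$$\mathbb E|R_t^{(i)}|^2=\gamma\int_0^\infty e^{-s/\gamma}\langle w_i,P^sw_i\rangle\,ds=\gamma\langle u,w_i\rangle .$$
Dissipativity gives $\langle u,w_i\rangle\ge\lambda\langle u,(I-Q_\alpha)u\rangle$. Since $w_i$ is linear in $v$, we have $(I-Q_\alpha)w_i=(1-\alpha)w_i$. Cauchy–Schwarz for the nonnegative operator $I-Q_\alpha$ now gives
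$$\langle u,w_i\rangle^2\le\langle u,(I-Q_\alpha)u\rangle\frac{\|w_i\|^2}{1-\alpha}\le\langle u,w_i\rangle\frac{\|w_i\|^2}\gamma .$$
So $\mathbb E|R^{(i)}_t|^2\le\|w_i\|^2$. Sum over $i$ and use $|w|\le|\nu|$. ∎

**The positions.** Let $Y_t=D_t-R_t$. Write $\Phi_t=\mathcal H_tD_t$, where $\mathcal H_t$ is the average of $H$ over the segment from $\tilde X_t$ to $X_t$. By (3.4),
$$\dot Y=G+R/\gamma,\qquad dG=\big(-\mathcal HY+\rho-\mathcal HR\big)dt+dN^b$$
between refreshments. At a refreshment, $G$ becomes $\alpha G$ plus a conditionally centred vector whose conditional second moment is at most $1-\alpha^2$. By (4.2), the drift of $\Psi(Y,G)$ is at most
$$-2\gamma\omega\,\mathcal E(Y,G)+2(\gamma Y+G,R)+2(\gamma Y+\beta G,\rho-\mathcal HR)+\beta r_+|J|^2+\beta\theta .$$
The two inner products are bounded by $C\gamma\sqrt{\kappa\mathcal E}\,(|R|+|\rho|)$. By Young's inequality the drift is therefore at most
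$$-\gamma\omega\,\mathcal E+C\frac{\gamma\kappa}\omega\big(|R|^2+|\rho|^2\big)+4r_+|J|^2+4\gamma .$$

The local martingales in this calculation are true martingales. This follows from the Burkholder–Davis–Gundy inequality, since $Y_T^*$, $G_T^*$, $N^b_T$ and $N^r_T$ are square integrable by Section 3. Taking expectations and using (4.1) and Lemmas 1 and 3, we obtain, for almost every $t$,
$$\frac d{dt}\mathbb E\Psi(Y_t,G_t)\le-\frac\omega{5\gamma\kappa}\,\mathbb E\Psi(Y_t,G_t)+C\frac{\gamma\kappa}\omega .$$
Initially $Y_0=-R_0$ and $G_0=-w(Z_0)$, so $\mathbb E\Psi(Y_0,G_0)\le C\gamma^2$. Hence $\mathbb E\Psi(Y_t,G_t)\le C\gamma^2\kappa^2/\omega^2$ for all $t$. By (4.1) and Lemma 3,
$$\sup_{t\geq 0}\mathbb E|D_t|^2\le C\kappa^2/\omega^2 .$$

**The velocities.** The same calculation for $|G|^2$ gives
$$\frac d{dt}\mathbb E|G_t|^2\le-\theta\,\mathbb E|G_t|^2+2\,\mathbb E\big[|G_t|(|D_t|+|\rho(Z_t)|)\big]+C+\theta\le-\frac\theta2\,\mathbb E|G_t|^2+C\theta\frac{\kappa^2}{\omega^2},$$
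where we used $\theta>2$. Thus $\mathbb E|G_t|^2\le C\kappa^2/\omega^2$ for all $t$. Since $V_t-\tilde V_t=G_t+w(Z_t)$, the theorem follows. ∎

### 4.2 Proof of Corollary 6

We use the following case of Lu and Wang [13, Theorem 1]. Under Assumption 2 with $\alpha=0$, every centred $\varphi\in L^2(\pi)$ satisfies
$$\|P^t\varphi\|\le Ce^{-\mu t}\|\varphi\|,\qquad\mu=\frac{c\,m\lambda}{(\sqrt{dm}+\lambda)^2},\tag{4.3}$$
with universal constants.

Assume $\bar\pi(f)=0$. Here $m=1/\kappa$, $\gamma=\lambda\ge3$ and $\omega\ge1/3$. Run two RHMC processes with common refreshments from independent $\pi$-distributed points. Their difference follows the dynamics leading to (4.2). By the Brascamp–Lieb inequality, the covariance of $\bar\pi$ has trace at most $\kappa d$. So (4.1), (4.2) and Jensen's inequality give
$$\|\tilde P^tf\|^2\le C\kappa d\,e^{-ct/(\lambda\kappa)}.$$
Integrating the autocovariance, the average of $f(\tilde X_t)$ over $[0,T]$ has second moment at most $C\kappa^2\lambda d/T$. Theorem 5 transfers both estimates to BPS:
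$$\mathbb E\Big|\frac1T\int_0^Tf(X_t)\,dt\Big|^2\le C\kappa^2\Big(\frac{\lambda d}T+1\Big),\qquad\|P^tf\|^2\le C\kappa^2\Big(\frac d\kappa e^{-ct/(\lambda\kappa)}+1\Big).\tag{4.4}$$
The first bound proves the corollary for $T\le T_0:=\lambda d$.

The second bound gives $\|P^{T_0/2}f\|\le C\kappa$. Since $f$ does not depend on $v$, time reversal (Section 2.2) gives the same bound for the adjoint of $P^{T_0/2}$. Applying (4.3) to each component, we get for $t\ge T_0$
$$|\langle f,P^tf\rangle|=\big|\big\langle(P^{T_0/2})^*f,\;P^{t-T_0}P^{T_0/2}f\big\rangle\big|\le C\kappa^2e^{-\mu(t-T_0)}.$$
Moreover $\mu T_0\ge c\lambda^2d/(d+\kappa\lambda^2)\ge c\,d/(d+\kappa)$.

For $T>T_0$, split $[0,T]$ into $N=\lfloor T/T_0\rfloor$ equal blocks, and let $B_j$ be the average of $f(X_t)$ over block $j$. By (4.4), $\mathbb E|B_j|^2\le C\kappa^2$. For $|i-j|\ge2$, the last display gives $|\mathbb E(B_i,B_j)|\le C\kappa^2e^{-\mu T_0(|i-j|-2)}$. Therefore
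$$\mathbb E\Big|\frac1N\sum_jB_j\Big|^2\le\frac{C\kappa^2}N\Big(1+\frac1{\mu T_0}\Big)\le C\,\frac{\kappa^2\lambda(d+\kappa)}T .\qquad∎$$

## 5 Proof of Proposition 4

We use the explicit radial dynamics of BPS for a Gaussian target, familiar from [8, 5]. Each event considered below concerns only one of the two processes, so the argument applies to every coupling.

**Positions.** Choose $0<t\le\min(T,1)$ with $e^{-\lambda t}\ge0.9$. Flights and bounces preserve both $|V|$ and $|X|^2|V|^2-(X,V)^2$. If BPS is not refreshed in $[0,t]$, then
$$|X_t|^2-|X_0|^2=\frac{(X_t,V_t)^2-(X_0,V_0)^2}{|V_0|^2}.$$
By stationarity the right side is bounded in probability, while $|X_0|\to\infty$ in probability. So for every $\varepsilon>0$,
$$\liminf_{d\to\infty}\mathbb P\big(\big||X_t|-|X_0|\big|\le\varepsilon\big)\ge0.9 .$$

If RHMC is not refreshed, then $\tilde X_t=\tilde X_0\cos t+\tilde V_0\sin t$. Conditionally on this event, the central limit theorem shows that $|\tilde X_t|-|\tilde X_0|$ converges in law to $N(0,\sin^2t)$. For a small fixed $\varepsilon$ and all large $d$, its modulus therefore exceeds $3\varepsilon$ with unconditional probability at least $0.8$.

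With probability at least $1/2$ both events occur, and then $\sup_{s\le T}|X_s-\tilde X_s|\ge\varepsilon$. This is the first bound. Under the synchronous coupling the coordinates are exchangeable, which gives the last claim.

**Velocities.** Let $t_d=d^{-1/8}$. With probability tending to one, neither process is refreshed in $[0,t_d]$, and then $\tilde V$ is continuous on this interval.

For BPS without refreshment, $r=(X,V)$ increases at the constant rate $|V|^2$ and changes sign at rate $r_+$. Its values just before the successive bounces therefore satisfy
$$r_1^2=(X_0,V_0)_+^2+2|V|^2\zeta_1,\qquad r_j^2=2|V|^2\zeta_j\quad(j\ge2),$$
where the $\zeta_j$ are independent standard exponential variables. Bounce number $N=\lfloor d^{1/4}\rfloor$ occurs no later than
$$|V|^{-2}\Big(|(X_0,V_0)|+2\sum_{j\le N}r_j\Big)=O_{\mathbb P}(d^{-1/4}).$$
With probability tending to one, this time is less than $t_d$ and $\max_{j\le N}\zeta_j\ge\frac18\log d$.

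Uniformly on $[0,t_d]$ and in probability, $|X_s|/\sqrt d\to1$, $|V_s|/\sqrt d\to1$ and $X_s^{(1)}-X_0^{(1)}\to0$. The last limit holds because $\mathbb E\int_0^{t_d}|V_s^{(1)}|\,ds\le t_d$. Bounce $j$ changes the velocity by $-2r_jX/|X|^2$, and $\mathbb P(|X_0^{(1)}|\ge1/2)>0.6$.

So for large $d$, with probability at least $1/2$, the following hold together on $[0,t_d]$: $\tilde V$ is continuous, $V$ has a jump of norm at least $c\sqrt{\log d}$, and $V^{(1)}$ has a jump of size at least $c\sqrt{\log d/d}$. The uniform distance between a continuous path and a path with a jump is at least half the size of the jump. This proves the remaining two bounds. ∎

## Appendix A. Auxiliary results

We keep the normalisation $M=1$ and the notation of Section 3.1.

**Lemma A.1.** *(i) We have $\mathbb Eg_i^2\le1$ and $\mathbb Eg_i^4\le3$. For every bounded $\varphi\in C^1$ with bounded gradient,*
$$\mathbb E[g_i\varphi]=\mathbb E[\partial_i\varphi].\tag{A.1}$$
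*(ii) We have $\mathbb E[g_i^2q^{-1}]\le3\eta^2$ and $\mathbb E[g_i^2|H|_F^2\,q^{-2}]\le9\eta^2$.*

*Proof.* (i) For $\chi\in C_c^\infty$ with $0\le\chi\le1$, integration by parts gives
$$\|\chi g_i\|^2=\mathbb E[\chi^2H_{ii}+2\chi g_i\partial_i\chi]\le1+2\sup|\nabla\chi|\;\|\chi g_i\| .$$
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ yields $\mathbb Eg_i^2\le1$. The same cutoffs then give (A.1). Apply (A.1) to $\varphi=\int_0^{g_i}3y^2\chi(y)\,dy$, where $\chi$ is now a cutoff on $\mathbb R$. Monotone convergence gives $\mathbb Eg_i^4\le3\,\mathbb Eg_i^2$.

(ii) For $p=1,2$, (A.1) with $\varphi=g_iq^{-p}$ gives
$$\mathbb E[g_i^2q^{-p}]=\mathbb E\big[H_{ii}q^{-p}-2p\,g_i(Hg)_i\,q^{-p-1}\big]\le(1+2p)\,\mathbb Eq^{-p}.$$
This proves the first bound. Since $|H|_F^2\le d$, it also proves the second when $U$ is not convex.

If $U$ is convex, then $|H|_F^2\le\Delta U$. The function $\varphi=g_i^2q^{-2}$ satisfies $|(g,\nabla\varphi)|\le6/q$. Applying (A.1) to the components of $\varphi g$, we obtain
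$$\mathbb E[\varphi\,\Delta U]=\mathbb E\big[\varphi|g|^2-(g,\nabla\varphi)\big]\le\mathbb E[g_i^2q^{-1}]+6\,\mathbb Eq^{-1}\le9\,\mathbb Eq^{-1}.\qquad∎$$

The next lemma is a form of the classical integrated Bochner identity.

**Lemma A.2.** *If $F\in C^1(\mathbb R^d;\mathbb R^d)$ and $\nabla F$ are bounded, then*
$$\mathbb E\big[\big((g,F)-(v,\nabla Fv)\big)^2\big]\le\mathbb E\big[|F|^2+3|\nabla F|_F^2\big].$$

*Proof.* Since $g\in L^2(\bar\pi)$, cutoff and mollification reduce the claim to $F\in C_c^\infty$. Given $x$, the variable $(g,F)-(v,\nabla Fv)$ has mean $\varphi=(g,F)-\operatorname{div}F$ and variance at most $2|\nabla F|_F^2$. Integrating by parts twice,
$$\mathbb E\varphi^2=\mathbb E(F,\nabla\varphi)=\mathbb E\Big[(F,HF)+\sum_{i,j}\big(g_jF_i\,\partial_iF_j-F_i\,\partial_i\partial_jF_j\big)\Big]=\mathbb E\Big[(F,HF)+\sum_{i,j}\partial_jF_i\,\partial_iF_j\Big].$$
The right side is at most $\mathbb E[|F|^2+|\nabla F|_F^2]$. ∎

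*Proof of Proposition 2.* (i) Apply (A.1) to the components of $g/q$. Since $|g|^2/q^2\le1/4$,
$$K\le\mathbb E\frac{\Delta U}q=\mathbb E\Big[\frac{|g|^2}q+\frac{2(g,Hg)}{q^2}\Big]\le\frac32 .$$
Under strong convexity $\Delta U\ge md$, which gives the bound on $\eta^2=\mathbb Eq^{-1}$.

For (ii) and (iii) it is enough to bound $\mathbb Eq^{-2}$, because $K\le d\,\mathbb Eq^{-1}$ and $\mathbb Eq^{-1}\le(\mathbb Eq^{-2})^{1/2}$.

(ii) The Poincaré inequality gives $\operatorname{Var}x_i\le C_P$. By truncation, (A.1) gives $\mathbb E[g_i(x_i-\mathbb Ex_i)]=1$, so $\mathbb Eg_i^2\ge1/C_P$. In particular $C_P\ge1$.

Let $a=\mathbb E|g|$. The function $\varphi=|g|-a$ is $1$-Lipschitz, so
$$\mathbb E\varphi^2\le C_P,\qquad\mathbb E\varphi^4=(\mathbb E\varphi^2)^2+\operatorname{Var}(\varphi^2)\le5C_P^2 .$$
If $d\ge2C_P^2$, then $a^2\ge d/C_P-C_P\ge d/(2C_P)$, and
$$\mathbb Eq^{-2}\le(a/2)^{-4}+\mathbb P(|\varphi|\ge a/2)\le16(1+5C_P^2)\,a^{-4}\le C\,C_P^4/d^2 .$$
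If $d<2C_P^2$, the same bound follows from $q\ge1$.

(iii) The variables $\min\{u'(x_i)^2,1\}$ are i.i.d. Their mean $p$ is positive, since $e^{-u}$ is integrable and so $u$ is not constant. Hoeffding's inequality gives $\mathbb Eq^{-2}\le4(pd)^{-2}+e^{-p^2d/2}=O(d^{-2})$. ∎
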